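# What unlabeled data is worth in active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels an active learner can save by drawing more unlabeled data than supervised learning requires. Fix an infinite hypothesis class of VC dimension $d<\infty$, and consider all sets of targets and all input distributions for which error $\epsilon$ can be reached with $q$ labels from an unlimited pool. With a pool of only $\tilde O(d/\epsilon)$ points, and an arbitrarily small constant slack in the error, the hardest of these problems needs either $\Theta(q^k)$ labels, for a positive *integer* $k$, or $\Theta(2^q)$ labels. All of these rates occur. The rate is exponential exactly when the class contains arbitrarily large discrete copies of an example due to Dasgupta.

## 1 Introduction

An active learner pays for labels, while its unlabeled data is nearly free. It is therefore tempting to collect far more points than supervised learning would call for, in the hope that a few of them make exceptionally good queries.

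Dasgupta [3] showed that this can work. He gave a distribution in $\mathbb R^3$ under which homogeneous linear separators need $\Omega(1/\epsilon)$ labels from a pool of ordinary size, but only $O(\log 1/\epsilon)$ once the pool is large enough to reveal a trace component of the distribution. This is why his splitting index has two parameters, $\rho$ for labels and $\tau$ for unlabeled points.

Later work on the effect has concentrated on linear separators [4, 6, 13]. The distribution-free theory of the separable case [8] does not detect it, since a worst-case distribution simply omits the helpful points. We ask the following question about an arbitrary class $\mathcal H$: *by how much can extra unlabeled data reduce the number of labels, and what in $\mathcal H$ is responsible?*

We make the comparison problem by problem, where a problem is a set $S\subseteq\mathcal H$ of possible targets together with an input distribution. Among problems that can be learned to error $\epsilon$ with $q$ labels and an unlimited pool, let $G(q)$ be the largest number of labels needed to reach error $(1+\gamma)\epsilon$ with a pool of size $\tilde O(d/\epsilon)$. Here $\gamma>0$ is any small constant. For every infinite class of finite VC dimension, we show that $G(q)$ has one of the orders

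$$q,\quad q^2,\quad q^3,\quad\ldots,\quad\text{or}\quad 2^q .$$

No logarithms are hidden, and the constants do not depend on $\epsilon$, on $S$, or on the distribution. Thus the best that unlabeled data can do for a class is to save a constant factor, to take a square root, to take a cube root, and so on, or else to take a logarithm. The exponent is a combinatorial parameter that we call the *lookup depth*.

The exponential case has a single cause. It occurs exactly when $\mathcal H$ contains arbitrarily large *sorted stars*, the configuration behind Dasgupta's example. In every other class, $\tau$ can be removed from the splitting index at a polynomial price: a set that is $(\rho,\epsilon,\tau)$-splittable for some $\tau>0$ is also $(\Omega(\rho^k),2\epsilon,\epsilon/2)$-splittable, where $k$ is the lookup depth.

The main work is in the upper bound. The classical general bounds [3, 7, 10] multiply an entropy by the cost of one hard search, and this is too lossy to give these rates. We show that, in the absence of large sorted stars, a learner needs only a bounded number of hard searches.

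## 2 Bounds on the savings

### 2.1 Motivating examples

**Singletons**

Let $\mathcal X=\{1,2,\ldots\}$, and let $h_i$ be positive only at $i$. If the data is uniform on $n$ points and the error must be below $1/n$, the learner has to find the positive point, which takes $\Omega(n)$ labels. Mixing in rare points does not help, because no point is positive for two hypotheses.

**Taxonomies**

Let $\mathcal X$ consist of the nodes at depths $1,\ldots,k$ of an infinitely branching tree. Each hypothesis is positive along one path from the root to depth $k$. Fix a $b$-ary subtree, spread almost all of the mass evenly over its $n=b^k$ bottom nodes, and put a trace amount on its other nodes.

A modest pool contains only bottom nodes, so $\Omega(n)$ labels are needed as before. An enormous pool lets the learner walk down the tree with $kb=kn^{1/k}$ labels.

**Halfplanes**

Here is a discrete version of Dasgupta's example. For $i=1,\ldots,n$, let

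$$h_i(x,y)=\mathbf 1(y\le 2ix-i^2).$$

The point $(j,j^2)$ is positive only for $h_j$, while $(j/2,0)$ is positive exactly for $h_1,\ldots,h_j$. Put almost all of the mass on points of the first kind, and a trace amount on points of the second. A modest pool again requires $\Omega(n)$ labels, but an enormous one permits binary search.

Could the best saving in some class be from $n$ to $n^{2/3}$? One problem with this saving is a two-level taxonomy with $n^{1/3}$ groups of size $n^{2/3}$. But keeping only $n^{1/3}$ members of each group gives a problem in the same class with a square-root saving. We will see that this kind of rounding always takes place.

### 2.2 Basic definitions

Let $\mathcal H$ be an infinite class of functions from $\mathcal X$ to $\{0,1\}$, of VC dimension $d<\infty$. We make the customary measurability assumptions. A distribution $\mathbb P$ on $\mathcal X$ defines a distance

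$$\operatorname{dist}(h,h')=\mathbb P\{x:h(x)\ne h'(x)\}.$$

A set of hypotheses is *$\epsilon$-separated* if all its pairwise distances exceed $\epsilon$.

A *problem* is a pair $(S,\mathbb P)$ with $\emptyset\ne S\subseteq\mathcal H$. Labels are given by an unknown target in $S$. As in [3], one can think of $S$ as prior knowledge or as a version space.

A learner draws a pool of $m\le\infty$ points from $\mathbb P$, adaptively requests some of their labels, and returns a classifier, not necessarily in $\mathcal H$. Let $L_m(S,\mathbb P,\epsilon)$ be the smallest label budget with which some randomized learner achieves error at most $\epsilon$, with probability at least $3/4$, for every target in $S$. The learner may depend on $S$, $\mathbb P$ and $\epsilon$.

Fix $0<\gamma\le1$, and let

$$m(\epsilon)=\left\lceil \frac{Kd}{\gamma^2\epsilon}\log\frac2\epsilon\right\rceil,$$

where $K$ is a large absolute constant. For fixed $\gamma$, this is the classical VC sample size. The *gap function* of $\mathcal H$ is

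$$G(q)=\sup\left\{L_{m(\epsilon)}\big(S,\mathbb P,(1+\gamma)\epsilon\big)\;:\;L_\infty(S,\mathbb P,\epsilon)\le q\right\},\qquad q=1,2,\ldots,$$

where the supremum is over all problems and all $0<\epsilon<1$.

All three examples above were built on stars [3, 8]. A set $\{h_1,\ldots,h_n\}\subseteq\mathcal H$ is a *star* if there are *private points* $x_1,\ldots,x_n$ and labels $y_1,\ldots,y_n$ such that

$$h_j(x_i)=y_i\iff j=i .$$

Subsets of stars are stars. A star is *sorted* if it can be numbered so that, for each $i<n$, some point of $\mathcal X$ receives one label from $h_1,\ldots,h_i$ and the other label from $h_{i+1},\ldots,h_n$.

A *decision tree* queries a point of $\mathcal X$ at each internal node. It *resolves* a set of hypotheses if they all reach different leaves. Define

$$\pi(q)=\text{the largest size of a star resolved by a decision tree of depth at most }q .$$

To describe the growth of $\pi$, we use a form of Shelah's rank. Fix $b\ge2$. Every nonempty set of hypotheses has *$b$-rank* at least $0$. A set has $b$-rank at least $j+1$ if some decision tree with $b$ leaves divides it into $b$ parts, each of $b$-rank at least $j$. Rank is monotone under inclusion, and the $2$-rank is the Littlestone dimension. The *lookup depth* of $\mathcal H$ is

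$$k=\sup\{j:\text{for every }b\ge 2,\text{ some star in }\mathcal H\text{ has }b\text{-rank at least }j\}.$$

Our first lemma adapts to stars the known fact that thicket density is an integer [2]. It uses a theorem of Shelah and Hodges, in the form given in [1]: a class of Littlestone dimension at least $j$ contains hypotheses $g_1,\ldots,g_t$, with $t=\lfloor\log_2j\rfloor$, for which there are points $z_1,\ldots,z_t$ such that $g_i(z_l)=1$ exactly when $i\le l$.

**Lemma 1** *The lookup depth $k$ is infinite if and only if $\mathcal H$ contains sorted stars of every size. In that case $\pi(q)=2^q$. Otherwise $\pi(q)=\Theta(q^k)$.*

*Proof.* A sorted star of size $b^j$ has $b$-rank at least $j$, since it can be cut repeatedly into $b$ equal consecutive blocks. Conversely, if $k=\infty$ then there are stars of arbitrarily large Littlestone dimension, and by the theorem just quoted they have arbitrarily large sorted subsets. Binary search on a sorted star gives $\pi(q)=2^q$.

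Now let $k<\infty$. The bound $\pi(q)=\Omega(q^k)$ is trivial for $k=0$. For $q\ge k\ge1$, take $b=1+\lfloor q/k\rfloor$ and a star of $b$-rank at least $k$. Composing the trees in the definition of rank gives a tree of depth at most $k(b-1)\le q$ with $b^k$ nonempty leaves. Keeping one hypothesis from each leaf shows that $\pi(q)\ge(q/k)^k$.

For the other direction, fix $b$ such that all stars have $b$-rank at most $k$. We show by induction on $j$ that if a set $T$ has $b$-rank at most $j$ and is resolved by a tree of depth at most $q$, then $|T|\le b(bq)^j$. This holds for $j=0$, since any $b$ distinct hypotheses have $b$-rank at least $1$.

For $j\ge1$, call a node *heavy* if the members of $T$ that reach it have $b$-rank at least $j$. Ancestors of heavy nodes are heavy, and leaves are not. If the root is not heavy, the inductive hypothesis applies directly.

There cannot be $b$ pairwise incomparable heavy nodes. If there were, the queries at which their root paths branch would form a tree with $b$ leaves, showing that $T$ has $b$-rank at least $j+1$. So the heavy nodes lie on at most $b-1$ paths, and there are at most $(b-1)q$ of them. They have at most $(b-1)q+1\le bq$ children that are not heavy. By induction, each such child receives at most $b(bq)^{j-1}$ members of $T$. ∎

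We will show that $G(q)$ is within a constant factor of $q+\pi(q)$.

### 2.3 Lower bound

The trace construction of [3] can be applied to any star.

**Theorem 2** *For all $q\ge1$, we have $G(q)\ge\max\{q,\ \frac58\pi(q)-1\}$. This remains true if $m(\epsilon)$ is replaced by any other finite pool size.*

*Proof.* For the second term we may assume $n=\pi(q)\ge3$. Let $S$ be a star of size $n$ resolved by a tree of depth at most $q$. Its private points are distinct, because $n\ge3$. Set $\epsilon=1/(5n)$, and pick $0<\tau\le1/(8m(\epsilon))$. Let $\mathbb P$ spread mass $1-\tau$ evenly over the private points and mass $\tau$ evenly over the points in the tree. An infinite pool contains the whole tree, so $L_\infty(S,\mathbb P,\epsilon)\le q$.

A classifier with error at most $2\epsilon$ must be correct on every private point. With probability at least $7/8$, a pool of size $m(\epsilon)$ contains only private points. Fix such a pool and the coins of a learner with budget $\ell<n$, and consider the run in which each query $x_i$ is answered $1-y_i$. All but $\ell$ of the targets produce this run, and its output is correct for at most one of them. Averaging over targets gives

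$$\frac34\le\frac18+\frac{\ell+1}{n},$$

so $\ell\ge\frac58n-1$.

For the first term, let $\ell(S)$ be the number of queries, made anywhere in $\mathcal X$, needed to name a target in a finite set $S$ with probability at least $3/4$. It is zero for a single hypothesis, and it is at least $\log_2(3|S|/4)$. Adding a hypothesis $h$ to $S$ increases it by at most one: run the old procedure, and then query a point that separates its answer from $h$. Since $\mathcal H$ is infinite, some finite $S$ has $\ell(S)=q$.

Let $\mathbb P$ be uniform on a finite set containing one point for each way in which points of $\mathcal X$ label $S$. For small enough $\epsilon$, both $L_\infty(S,\mathbb P,\epsilon)$ and $L_\infty(S,\mathbb P,2\epsilon)$ equal $q$. A finite pool can do no better. ∎

The slack $\gamma$ cannot be dropped. Add a point $0$ to the singletons example, and allow either label there. The resulting class has lookup depth one. Put mass $\tau$ at $0$ and mass $\epsilon=(1-\tau)/n$ at each of $1,\ldots,n$. With an infinite pool, the single query $0$ achieves error exactly $\epsilon$. A learner whose pool misses $0$ guesses that label wrongly half the time, and in those cases it must find the positive point. It therefore needs $\Omega(n)$ labels.

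### 2.4 Upper bound

We now show that no problem has a substantially larger gap. Given $S$, $\mathbb P$ and $\epsilon$, let

- $N$ be the largest size of a $2\epsilon$-separated subset of $S$, and
- $s$ be the largest size of a $2\epsilon$-separated star in $S$.

The learner with the unlimited pool enters the argument only through these two numbers.

**Lemma 3** *If $L_\infty(S,\mathbb P,\epsilon)\le q$, then $N\le\frac43 2^q$ and $s\le\frac43\pi(q)$. The same holds if the $q$ queries may be made anywhere in $\mathcal X$.*

*Proof.* Let $T\subseteq S$ be finite and $2\epsilon$-separated. For some value of its pool and coins, the learner succeeds on at least $3/4$ of $T$. With these fixed, it is a decision tree of depth at most $q$. No classifier is within $\epsilon$ of two members of $T$, so the tree resolves the members on which it succeeds. ∎

For classes of finite lookup depth, our goal is thus to learn with $O(s+\log N)$ labels from a small pool. We begin by showing that a search among hypotheses far from a given function costs $O(s)$ labels.

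**Lemma 4** *Let $0<\alpha\le1$, $W\subseteq\mathcal X$ and $f:W\to\{0,1\}$. Write $D_h=\{x\in W:h(x)\ne f(x)\}$. Let $\nu$ be a finitely supported distribution on $S$ such that $\mathbb P(D_h)>(1+\alpha)\epsilon$ throughout its support. Then some $x\in W$ has $\nu\{h:x\in D_h\}>\alpha/(12s)$.*

*Proof.* Let $p=\max_x\nu\{h:x\in D_h\}>0$ and $t=\lfloor\alpha/(6p)\rfloor+1$. Draw $h_1,\ldots,h_t$ independently from $\nu$. Write $D_i=D_{h_i}$, and choose $x_i\in D_i$ as a function of $h_i$ alone. Call an ordered pair $i\ne j$ *bad* if

$$x_i\in D_j\qquad\text{or}\qquad\mathbb P(D_i\cap D_j)>\frac{\alpha}{1+\alpha}\,\mathbb P(D_i).$$

Given $h_i$, the expectation of $\mathbb P(D_i\cap D_j)$ is at most $p\,\mathbb P(D_i)$. By Markov's inequality, a pair is bad with probability at most $p+p(1+\alpha)/\alpha\le3p/\alpha$. So some outcome has at most $t(t-1)\cdot3p/\alpha\le t/2$ bad pairs.

Delete one index from each bad pair. At least $t/2>\alpha/(12p)$ hypotheses remain. They form a star with private points $x_i$, and any two of them satisfy

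$$\operatorname{dist}(h_i,h_j)\ge\mathbb P(D_i\setminus D_j)+\mathbb P(D_j\setminus D_i)\ge\frac{\mathbb P(D_i)+\mathbb P(D_j)}{1+\alpha}>2\epsilon .$$

Hence $s>\alpha/(12p)$. ∎

The danger is that one such search leads to another, and that one to a third. The next two lemmas show that a long sequence of searches forces a large sorted star.

A *$(b,r)$-nest* consists of a labeled point $(x_u,y_u)$ for each word $u$ of length $1,\ldots,r$ over the alphabet $\{1,\ldots,b\}$, and a hypothesis $h_w\in\mathcal H$ for each word $w$ of length $r$. Say that $h$ *fires* at $u$ if $h(x_u)=y_u$. We require that whenever $u$ and $w$ share their first $|u|-1$ letters,

$$h_w\text{ fires at }u\iff u\text{ is a prefix of }w .$$

Nothing is required of other pairs $u,w$.

**Lemma 5** *Let $r=4^n$ and $b=2^r$. If $\mathcal H$ contains a $(b,r)$-nest, then it contains a sorted star of size $n$.*

*Proof.* Let $v_0$ be the empty word. For $i=1,\ldots,r$, we choose words $u_i,v_i$ and a hypothesis $g_i$ as follows. The word $v_{i-1}$ has $b>2^{i-1}$ one-letter extensions. Among them are two, $u_i\ne v_i$, such that each of $g_1,\ldots,g_{i-1}$ fires at both or at neither. Let $g_i$ be any $h_w$ for which $u_i$ is a prefix of $w$. Then:

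- $g_i$ fires at $u_i$ and not at $v_i$;
- for $j>i$, $g_j$ fires at $v_i$ and not at $u_i$;
- for $j<i$, $g_j$ fires at both or at neither.

Color each pair $j<i$ "both" or "neither" accordingly. By Ramsey's theorem, some $n$ of the $4^n$ indices have all their pairs the same color. Keep only these indices.

If the color is "neither", then $g_i$ alone fires at $u_i$, so we have a star. Exactly the $g_j$ with $j>i$ fire at $v_i$, so the star is sorted.

If the color is "both", then $g_i$ alone fails to fire at $v_i$, so again we have a star. Exactly the $g_j$ with $j\le i$ fire at $u_i$, so it too is sorted. ∎

Suppose now that the target is drawn from a finitely supported prior on $\mathcal H$. A *strategy* is a finite tree in which each internal node queries a finite batch of points and branches on the answers. We discard nodes of probability zero, and write $\mu_v$ for the posterior at node $v$.

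A *ticket* at $v$ is a pair $(x,y)$ with $x$ in the batch of $v$. It *wins* if the target gives $x$ the label $y$. Call $v$ an *$(\eta,\beta)$-lottery* if it has a set of tickets such that, under $\mu_v$,

- each ticket in the set wins with probability at most $\eta$, and
- with probability at least $\beta$, some ticket in the set wins.

We fix one such set for each lottery.

**Lemma 6** *Suppose $\mathcal H$ has no sorted star of size $n$, and let $0<\beta\le1$. There are $\eta_0>0$ and $M<\infty$, depending only on $n$ and $\beta$, such that for every prior and every strategy, the expected number of $(\eta_0,\beta)$-lotteries visited is at most $M$.*

*Proof.* Take $r$ and $b$ from Lemma 5, and set

$$M=4r(b/\beta)^r,\qquad\eta_0=\frac1{bM}.$$

Suppose the conclusion fails. Choose a node that maximizes the conditional expected number of lotteries from that node on, and call this maximum $E>M$. Make that node the root. After the $r$th lottery, the expected number still to come is at most $E$. Therefore $E\le r+E\cdot\Pr(\text{at least }r\text{ lotteries})$, which gives

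$$\Pr(\text{fewer than }r\text{ lotteries})\le r/M. \tag{1}$$

An *ordinary run* from a node $v$ moves down the tree according to the conditional probabilities of the answers, and finally draws a hypothesis from the posterior at its leaf. This hypothesis has law $\mu_v$.

A *lucky run* is the same, except that at each of the first $r$ lotteries on its path, counted from the root, the answers are conditioned on some ticket winning. Each conditioning multiplies probabilities by at most $1/\beta$. So any event is at most $\beta^{-r}$ times as likely for a lucky run from $v$ as for an ordinary run from $v$.

Start a lucky run at the root. On arrival at each of its first $r$ lotteries, and before drawing the answers, fork it into $b$ independent copies. Each copy draws its own answers, records one of its winning tickets, and continues in the same way. A word $w$ of length $r$ specifies a lineage, which follows copy $w_j$ at the $j$th fork. Each lineage is a lucky run. Let $h_w$ be its final hypothesis, and let $(x_u,y_u)$ be the ticket recorded by the copy with address $u$.

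By (1), the probability that some lineage meets fewer than $r$ lotteries is at most

$$b^r\beta^{-r}\,r/M=\frac14.$$

Next, fix $w$, a position $j$, and a letter $i\ne w_j$, and let $u=w_1\cdots w_{j-1}i$. Condition on lineage $w$ making its $j$th fork at node $v$. Then $h_w$ and $(x_u,y_u)$ are independent, and the law of $h_w$ is at most $\beta^{-r}\mu_v$. So $h_w$ fires at $u$ with probability at most $\beta^{-r}\eta_0$. Summing over $w$, $j$ and $i$ gives at most

$$rb^{r+1}\beta^{-r}\eta_0=\frac14.$$

With positive probability, neither kind of failure occurs. Also, $h_w$ always fires at the prefixes of $w$, since it is consistent with the answers along its lineage. We have obtained a $(b,r)$-nest, contradicting Lemma 5. ∎

We can now describe the learner. For the moment, assume that $S$ is finite, that $\mathbb P$ has finite support $A$, that any point of $A$ may be queried, and that the target $h$ is drawn from a known prior.

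Fix $0<\alpha\le1$, $0<\delta\le1/4$ and $0<\eta\le\alpha/12$. Fix also a set $\mathcal Z$ of *centers*, and assign to each $h\in S$ a center $Z=Z(h)$ within distance $R\epsilon$. Expectations and variances in the procedure refer to the current posterior $\mu$.

> **procedure search**
>
> Repeat:
>
> For $x\in A$, let $f(x)$ be a most likely label of $x$, and let $p_x=\mu\{h:h(x)\ne f(x)\}$. Set
> $$U=\{x\in A:p_x>\eta\},\qquad e_U=\sum_{x\in U}\mathbb P(x)\,p_x,$$
> $$D_h=\{x\in A:h(x)\ne f(x)\},\qquad F=\{h:\mathbb P(D_h\setminus U)>(1+\alpha)\epsilon\}.$$
> Take the first step that applies, and then update $\mu$.
>
> 1. If some $x\in U$ has $\mathbb E\operatorname{Var}(h(x)\mid Z)\le\frac12\operatorname{Var}(h(x))$, query it.
> 2. If $e_U>\alpha\delta\epsilon$, query $t=\lceil16d/\eta\rceil$ points of $U$ (repetitions allowed), chosen to minimize $\sum_{x\in U}\mathbb P(x)\,\mathbb E\operatorname{Var}(h(x)\mid\text{their labels})$.
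> 3. If $\mu(F)>\delta$, query at most $10s/\alpha$ points of $A\setminus U$, chosen so that they meet $D_h$ for at least half the mass of $F$.
> 4. Otherwise stop. Among all majority votes of three members of $S$, return the one closest to $f$.

The batch in step 3 exists by Lemma 4, applied repeatedly with $W=A\setminus U$ and with $\nu$ equal to $\mu$ conditioned on the part of $F$ not yet met. After $\lceil9s/\alpha\rceil\le10s/\alpha$ choices, that part has mass at most $e^{-3/4}\mu(F)<\mu(F)/2$. The tickets $(x,1-f(x))$ make step 3 an $(\eta,\delta/2)$-lottery.

Each of steps 1–3 queries a point whose label is still uncertain, so the procedure terminates.

**Lemma 7** *With probability at least $1-2\delta$, search returns a classifier of error at most $(1+5\alpha)\epsilon$. The expected number of labels it uses in steps 1 and 2 is at most*

$$\frac{2\ln|\mathcal Z|}{\eta}+\frac{136\,Rd}{\alpha\delta\eta}.$$

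*Proof.* In step 1, we have $\operatorname{Var}(h(x))\ge p_x/2>\eta/2$, and hence $\operatorname{Var}(\mathbb E[h(x)\mid Z])>\eta/4$. By Pinsker's inequality, the mutual information in nats satisfies

$$I(Z;h(x))\ge2\operatorname{Var}(\mathbb E[h(x)\mid Z])>\eta/2 .$$

The posterior entropy of $Z$ starts at no more than $\ln|\mathcal Z|$, and no step increases it in expectation. So step 1 is taken at most $2\ln|\mathcal Z|/\eta$ times in expectation.

For step 2, we use the potential

$$\Gamma=\sum_{x\in A}\mathbb P(x)\,\mathbb E\operatorname{Var}(h(x)\mid Z).$$

Initially $\Gamma\le\mathbb E\operatorname{dist}(h,Z)\le R\epsilon$. Further conditioning can only reduce an expected variance, so no step increases any term of $\Gamma$ in expectation. When step 2 is taken, step 1 does not apply, and so the terms with $x\in U$ sum to at least $e_U/4$.

By [9], there is a prediction rule which, for any distribution and any target in $\mathcal H$, errs on a fresh point with probability at most $2d/(t+1)$ after seeing $t$ random labeled examples. Apply this to $\mathbb P$ conditioned on $U$. The variance of a label is at most the error probability of any prediction of it. Hence the minimum in step 2 is at most

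$$\mathbb P(U)\cdot\frac{2d}{t+1}\le\frac{e_U}{\eta}\cdot\frac\eta8=\frac{e_U}8 .$$

Conditioning on $Z$ as well can only lower this. So step 2 reduces $\Gamma$ by at least $e_U/8>\alpha\delta\epsilon/8$ in expectation. It is therefore taken at most $8R/(\alpha\delta)$ times in expectation, and it costs at most $17d/\eta$ labels each time.

It remains to bound the error. At termination, let

$$V=\{h\notin F:\mathbb P(D_h\cap U)\le\alpha\epsilon\}.$$

Since $\mu(F)\le\delta$ and $\mathbb E\,\mathbb P(D_h\cap U)=e_U\le\alpha\delta\epsilon$, we have $\mu(V)\ge1-2\delta\ge1/2$. Every $h\in V$ is within $(1+2\alpha)\epsilon$ of $f$.

Draw $g_1,g_2,g_3$ independently from $\mu$ conditioned on $V$. Their majority differs from $f$ only at points that lie in at least two of the sets $D_{g_i}$. Inside $U$, these points have mass at most $3\alpha\epsilon/2$. Outside $U$, each $D_{g_i}$ has mass at most $2\epsilon$ and contains any given point with probability at most $2\eta$. So the expected mass of the overlaps there is at most $12\eta\epsilon\le\alpha\epsilon$. The returned classifier is thus within $3\alpha\epsilon$ of $f$, and within $(1+5\alpha)\epsilon$ of every member of $V$. ∎

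Next we remove the prior.

**Lemma 8** *Let $S$ be finite and let $\mathbb P$ have finite support $A$. There is a randomized learner that queries only points of $A$, returns a majority of three members of $S$, and for every target in $S$ has error at most $(1+5\alpha)\epsilon$ with probability at least $1-4\delta$. Its label budget is*

*(a) $C(s+\log N)$, if $\mathcal H$ has finite lookup depth;*

*(b) $CN$, in general.*

*Here $C$ depends only on $\mathcal H$, $\alpha$ and $\delta$.*

*Proof.* Let $\mathcal Z$ be a maximal $2\epsilon$-separated subset of $S$. It has at most $N$ members, and every $h\in S$ is within $2\epsilon$ of one of them.

(a) By Lemma 1, the sorted stars in $\mathcal H$ have bounded size. Take $\eta_0$ and $M$ from Lemma 6 with $\beta=\delta/2$, and run *search* with $R=2$ and $\eta=\min\{\eta_0,\alpha/12\}$. Step 3 uses at most $10sM/\alpha$ labels in expectation. Together with Lemma 7, this bounds the expected total by some $B=O(s+\log N)$ that does not depend on the prior.

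Abort any run that would exceed $B/\delta$ labels. For every prior, we now have a deterministic learner with this budget that fails with probability at most $3\delta$. There are only finitely many learners with this budget, with queries in $A$, and with majorities of three members of $S$ as outputs. By the minimax theorem, some mixture of them fails with probability at most $3\delta$ on every target.

(b) We first locate the target roughly. Give each center $c=\lceil\log_2(1/\delta)\rceil$ credits. While there are two centers with positive credit at distance more than $14\epsilon$, query a point drawn from $\mathbb P$ conditioned on their disagreement. The center that is right gains one credit, and the other loses two. The total credit falls by one per query, and no center falls below $-1$. So this takes at most $(c+1)N$ labels.

The center nearest the target loses each of its matches with conditional probability at most $1/7$. Since $\frac67\cdot\frac12+\frac17\cdot4=1$, the quantity $2^{-\text{credit}}$ is a supermartingale for this center. Its credit therefore stays positive with probability at least $1-2^{-c}\ge1-\delta$. In that case, any center $z$ that ends with positive credit is within $16\epsilon$ of the target.

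Now consider *search* on the members of $S$ within $16\epsilon$ of $z$, with the single center $z$, with $R=16$, and with $\eta=\alpha\delta/(12N)$. Step 3 is never taken: if $\mu(F)>\delta$, Lemma 4 would give a point outside $U$ with $p_x>\alpha\delta/(12s)\ge\eta$. By Lemma 7, the expected number of labels is $O(N)$ under every prior. Truncate and apply the minimax theorem as in (a). ∎

Finally, we apply this learner to the empirical distribution of the pool.

**Theorem 9** *Let $0<\gamma\le1$, $0<\epsilon<1$, $0<\delta<1/5$, and $\emptyset\neq S\subseteq\mathcal H$. There is a learner, not depending on $\mathbb P$, with the following property. For every $\mathbb P$ and every target in $S$, with probability at least $1-5\delta$, it has error at most $(1+\gamma)\epsilon$ and*

$$\#\,\text{unlabeled points}=O\!\left(\frac{d\log(2/\epsilon)+\log(1/\delta)}{\gamma^2\epsilon}\right),\qquad
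\#\,\text{labels}\le\begin{cases}C(s+\log N)&\text{if }k<\infty,\\ CN&\text{if }k=\infty.\end{cases}$$

*Here $C$ depends only on $\mathcal H$, $\gamma$ and $\delta$.*

*Proof.* Let $\alpha=\gamma/10$, and let $\hat{\mathbb P}$ be the empirical distribution of the pool. The sets

$$\{x:h(x)\ne\operatorname{maj}(g_1,g_2,g_3)(x)\},\qquad h,g_1,g_2,g_3\in\mathcal H,$$

form a family of VC dimension $O(d)$, which includes the disagreement set of every pair of hypotheses. The relative deviation bound of [12] says that, for a pool of the stated size, with probability at least $1-\delta$ every set $D$ in the family satisfies

$$|\hat{\mathbb P}(D)-\mathbb P(D)|\le\alpha\max\{\mathbb P(D),\epsilon\}. \tag{2}$$

Let $\hat S\subseteq S$ contain one hypothesis for each labeling of the pool realized by $S$. Apply Lemma 8 to $\hat S$ and $\hat{\mathbb P}$, at accuracy $\epsilon'=(1+\alpha)\epsilon$.

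Under (2), any set that is $2\epsilon'$-separated for $\hat{\mathbb P}$ is $2\epsilon$-separated for $\mathbb P$. This gives the bound on labels. The target agrees on the pool with a member of $\hat S$, so with probability at least $1-4\delta$ the output has empirical error at most $(1+5\alpha)\epsilon'$. By (2), its true error is then at most

$$\frac{(1+5\alpha)(1+\alpha)}{1-\alpha}\,\epsilon\le(1+10\alpha)\epsilon=(1+\gamma)\epsilon.\qquad∎$$

Putting the two bounds together gives our main result.

**Theorem 10** *Let $\mathcal H$ be an infinite class of finite VC dimension and lookup depth $k$, and fix $0<\gamma\le1$.*

1. *If $\mathcal H$ contains sorted stars of every size, then $k=\infty$ and $G(q)=\Theta(2^q)$.*
2. *Otherwise $k$ is finite, and $G(q)=\Theta(q^{\max\{k,1\}})$.*

*The constants depend only on $\mathcal H$ and $\gamma$.*

*Proof.* The lower bounds follow from Lemma 1 and Theorem 2. For the upper bounds, take $\delta=1/20$ in Theorem 9, and stop the learner if it would exceed the stated number of labels. By Lemma 3, $N=O(2^q)$ and $s+\log N=O(\pi(q)+q)$. Lemma 1 then bounds $\pi(q)$. ∎

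The learner of Theorem 9 knows neither $\mathbb P$ nor $q$. By Lemma 3, it achieves these bounds even against a competitor that knows $\mathbb P$ and may synthesize arbitrary queries.

## 3 Examples

### 3.1 Thresholds, intervals and arcs

Thresholds on the line have no star of size three, so their lookup depth is zero. Intervals are more interesting, since they contain arbitrarily large stars and also permit binary search. But the two features never apply to the same large set of hypotheses.

**Claim 11** *Intervals on the line, and arcs on the circle, have lookup depth $1$.*

*Proof.* Disjoint intervals form arbitrarily large stars, so $k\ge1$. For the upper bound it is enough to treat arcs.

Call a member $h_i$ of a star *positive* if $y_i=1$. It contains its own private point, and no private point of another positive member. If it also contains a point $x$, then $x_i$ must be the first such private point met on leaving $x$ in one of the two directions. So every $x$ lies in at most two positive members.

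In a tree of depth $q$, all but $2q$ of the positive members therefore follow the all-zero path. A resolved star thus has at most $2q+1$ positive members. Complements of arcs are arcs, so the same bound holds for the other members. Hence $\pi(q)\le4q+2$, and Lemma 1 gives $k\le1$. ∎

This covers the two-dimensional example of [3], in which linear separators act on a circle. For every distribution on the circle and every set of targets, unlabeled data beyond $\tilde O(1/\epsilon)$ saves at most a constant factor in labels, up to the slack $\gamma$.

### 3.2 Taxonomies, sparse sets and hyperplanes

Every integer exponent occurs.

**Claim 12** *For each $j\ge1$, the following classes have lookup depth $j$: taxonomies of depth $j$; indicators of sets of size at most $j$ in an infinite domain; and indicators of affine hyperplanes in $\mathbb R^j$.*

*Proof.* In a taxonomy, the paths through a $b$-ary subtree form a star of $b$-rank at least $j$. The second class contains a taxonomy. So does the third, because any $j$ points of the curve $(t,t^2,\ldots,t^j)$ lie on a hyperplane that meets the curve nowhere else.

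For the upper bound, it suffices that each class has $2$-rank at most $j$. Follow the positive answers in a tree witnessing the $2$-rank. In the first two classes, $j$ distinct positive points determine the hypothesis. In the third, a query whose label is not forced lies outside the affine hull of the earlier positive points, and $j$ affinely independent points determine the hyperplane. ∎

For taxonomies, Section 2.1 shows that the full gap is already attained with $S=\mathcal H$. For sparse sets it is not, so the lower bound in Theorem 10 does need subsets.

To see this, take $S=\mathcal H$ and let $J$ be the number of atoms heavier than $\epsilon/j$. A pool of size $\tilde O(j/\epsilon)$ is likely to contain them all, and querying them gives error at most $\epsilon$. On the other hand, they can be grouped into $\lfloor J/j\rfloor$ disjoint hypotheses. These are $2\epsilon$-separated, and a tree of depth $q$ resolves at most $q+1$ of them. The proof of Lemma 3 then gives $J=O(jq)$.

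### 3.3 Linear separators and their relatives

**Claim 13** *Halfplanes, homogeneous linear separators in $\mathbb R^3$, axis-parallel rectangles, and unions of two intervals all have infinite lookup depth.*

*Proof.* The halfplanes of Section 2.1 form a sorted star, and appending a coordinate equal to $1$ makes them homogeneous. For $1\le i\le n$, the rectangles $[i,n]\times[-i,0]$ have private points $(i,-i)$ and are sorted by the points $(i,0)$. The sets $\{-i\}\cup[i,n]$ have private points $-i$ and are sorted by the points $i$. ∎

Thus passing from one interval to two changes the gap from linear to exponential.

### 3.4 The splitting index

We recall the definitions of [3]. An *edge* is a pair of hypotheses, and its length is the distance between them. A point *$\rho$-splits* a finite set of edges $Q$ if, for either label, at most $(1-\rho)|Q|$ edges have both ends consistent with that label. A set $S$ is *$(\rho,\epsilon,\tau)$-splittable* if every finite set of edges in $S$ of length more than $\epsilon$ is $\rho$-split by a set of points of mass at least $\tau$.

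When the lookup depth is finite, the existence of good queries, however rare, implies that fairly good queries are common.

**Theorem 14** *Suppose $\mathcal H$ has lookup depth $k<\infty$. There is a constant $c>0$, depending only on $\mathcal H$, such that for every $\mathbb P$, any $S\subseteq\mathcal H$ that is $(\rho,\epsilon,\tau)$-splittable for some $\tau>0$ is also $(c\rho^k,2\epsilon,\epsilon/2)$-splittable.*

*Proof.* Fix $b$ such that all stars have $b$-rank at most $k$. Let $T\subseteq S$ be $\epsilon$-separated, with $t\ge2$ members. Some point $\rho$-splits the complete graph on $T$. A side of the split with $a$ members touches at most $a(t-1)$ edges, so each side has at least $\rho t/2$ members.

If $t\ge b$, we can split the largest current part $b-1$ times, and obtain $b$ parts of size at least $\rho t/(2b)$. By induction on $j$, if $t\ge b(2b/\rho)^j$ then $T$ has $b$-rank at least $j+1$. So every $\epsilon$-separated star in $S$ has fewer than $\sigma=b(2b/\rho)^k$ members.

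Let $\rho'=1/(24\sigma)$, and let $Q$ be a nonempty finite set of edges in $S$ longer than $2\epsilon$. Suppose that the points that $\rho'$-split $Q$ have mass less than $\epsilon/2$, and let $W$ be the set of all other points. Each $x\in W$ has a label $f(x)$ shared by both ends of more than $(1-\rho')|Q|$ edges.

The ends of each edge disagree on more than $3\epsilon/2$ of the mass of $W$, so one of them disagrees with $f$ on more than $3\epsilon/4$. Let $\nu$ be the law of this end for a uniformly random edge. Lemma 4, with $\alpha=1/2$ and with $\epsilon/2$ in place of $\epsilon$, gives a point $x\in W$ with

$$\nu\{h:h(x)\ne f(x)\}>\frac1{24\sigma}=\rho'.$$

This contradicts the choice of $f(x)$. ∎

The exponent is optimal. Take the problem from Theorem 2, with $n=\pi(q)$ hypotheses and trace mass below $\epsilon/2$. Some point of its tree $(1/q)$-splits any given set of edges, since otherwise an edge would survive along a path to a leaf. Yet a private point splits the complete graph by only $2/n=O(q^{-k})$.

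If $k=\infty$, no such theorem holds. The sorting points of a sorted star act as thresholds, which gives $\rho=1/2$ as in Claim 8 of [3], while $2/n$ can be arbitrarily small.

## 4 Related work and open problems

The trace construction and the use of stars for lower bounds are due to Dasgupta [3]. Gonen, Sabato and Shalev-Shwartz [6] revisit his example for a greedy learner. Diakonikolas, Kane and Ma [4] give a lower bound for Gaussian halfspaces that depends on the pool size. Sharma [13], building on the point location algorithm of [11], identifies conditions on the distribution under which an unlimited pool matches synthesized queries for halfspaces. That paper also shows that no pool size fixed in advance suffices. Theorem 10 applies to all VC classes, and it shows that within a fixed class every superpolynomial gap requires sorted stars.

Hanneke and Yang [8] characterize worst-case label complexity by the star number, which differs by at most one from the size of the largest star as defined here. They also relate it to the splitting index, and Lemma 4 is a distance-sensitive relative of that result. Wang and Dughmi [14] ask which classes have logarithmic worst-case complexity under synthesized queries. They contrast intervals with halfplanes, and observe that the star number does not separate the two. Our question compares two learners on the same problem, and we do not resolve theirs. In our terms, the star number distinguishes lookup depth zero from all the other values.

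The halving bounds of Hegedüs [10] and Hanneke [7], like the splitting bound, are products of a search cost and an entropy. Combined with Lemma 3, a bound of the form $s\log N$ would give only $q^{k+1}$. Lemmas 5 and 6 are what replace this product with a sum. Tracking information gain, as in step 1 of *search*, goes back to [5]. The integrality in Lemma 1 is not a new phenomenon: for a single set system it is proved by Bhaskar [2], who also credits Freitag and Mubayi. To our knowledge, its application to stars, and the fact that this determines the value of unlabeled data, are new.

Several questions remain. Our learner is not computationally efficient, and the constant from Lemma 6 is doubly exponential in the size of the largest sorted star. Can either be improved substantially?

The hard distribution in Theorem 2 depends on $\epsilon$ and on the pool size. It would be interesting to know which gaps can persist for a single distribution as $\epsilon\to0$.

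Finally, our upper bounds apply when $S=\mathcal H$, but Section 3.2 shows that they need not be tight there. Which gap functions are possible when the learner has no prior knowledge beyond the class itself?
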